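# PROJECTED HAMILTONIAN FLOW MATCHING CAN LEARN ZERO ON EVERY COMPACT ENERGY SHELL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected scalar-Hamiltonian velocities $P_HJ\nabla h$ conserve energy exactly. On shells with oscillator phase symmetry, Flow Matching over this class is known to return zero for certain changing densities. We remove the symmetry assumption. On every compact connected regular shell with at least two degrees of freedom, and from every smooth positive source, some path has a smooth teacher with zero population optimum and endpoint total-variation error arbitrarily close to one. On pseudoconvex shells, including all convex ones, we determine every path that has such a zero optimum: these are the paths with constant holomorphic moments. For two degrees of freedom, this criterion holds exactly when the shell is pseudoconvex. We also prove that the class can transport any smooth positive density exactly to any other, and that collapse occurs even on paths it can generate.

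## 1 INTRODUCTION

Flow Matching (FM) fits a velocity to a teacher that generates a prescribed density path (Lipman et al., 2023; Chen and Lipman, 2024). Restricting the fit to the *backbone* class $P_HJ\nabla h$ keeps samples on a level set of the energy $H$. Anonymous (2026) showed that this restriction can cause *regression collapse*, in which the optimal velocity vanishes although the density moves. Their main theorem assumes a uniform source, and an energy and a path that depend only on the oscillator actions. We show that collapse needs none of these assumptions, and we identify the quantities that govern it.

**A minimal example.** Put $z_j=q_j-ip_j$. On the unit $S^3$, take

$$\rho_t=1+t\operatorname{Re}(z_1^2\bar z_2),\qquad u_t=\frac{3\bar z_1z_2^2-2z_1^3}{24\rho_t}\,(\bar z_2,-\bar z_1).\tag{1}$$

The phase average of this path is stationary, so orbit averaging detects no obstruction. Nevertheless, $u_t$ generates the path and is orthogonal to every backbone field. The optimal flow stands still, with endpoint TV error $4/(15\pi)$.

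**Holomorphic moments.** The gradient of the real part of a holomorphic function is a Hamiltonian field. Regression therefore reproduces the rate of change of every holomorphic moment. We prove that, on a pseudoconvex shell, this is all that regression guarantees. The key observation is that orthogonality to the backbone and the continuity equation together form one tangential Cauchy–Riemann (CR) equation.

**Relation to existing work.** The closest results are Theorems 1 and 3 of Anonymous (2026). The second treats round spheres and paths invariant under simultaneous phase rotation.

| | Anonymous (2026) | This paper |
|---|---|---|
| Shell | phase-symmetric | arbitrary |
| Source | uniform | arbitrary |
| Condition on the path | phase invariance (sufficient) | constant holomorphic moments (necessary and sufficient on pseudoconvex shells) |
| Gradient teachers | symmetric examples | exact criterion on every shell |
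| Reachable endpoints | not determined | all smooth positive densities |

We use the global CR solvability theorem of Rosay (1982), reproved by Shaw (1986), and the fact that a compact connected hypersurface is a single CR orbit (Jöricke, 1995). Our sharpness proof adapts the approximate-solution method of Hörmander (1960). Laurent-Thiébaut and Shaw (2013) prove a related dichotomy for Dolbeault cohomology in $\mathbb C^2$.

Transport along a fixed distribution of directions was studied by Khesin and Lee (2009), Agrachev and Caponigro (2009), and Arguillère and Trélat (2017). We combine ideas from this theory with a genericity argument of the kind introduced by Lobry (1972). Álvarez-López et al. (2026) give approximate universality criteria for control families on $\mathbb R^d$. These transport results do not address the regression optimum.

**Consequences for learning.** Changing the energy or the source cannot rule out collapse. Neither can checking that the backbone is able to generate the path. Our statements concern population optima and constructed teachers. They do not assert that a particular standard bridge collapses.

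## 2 REGRESSION COLLAPSE ON GENERAL ENERGY SHELLS

### 2.1 DENSITY PATHS WITH A ZERO OPTIMUM

A *shell* is a compact connected regular level $M\subset\mathbb R^{2n}$ of a smooth function $H$, with $n\ge2$. It bounds a bounded domain $\Omega$. Let $\nu$ be the outward unit normal, $P_H=I-\nu\nu^\top$, and $\mu$ the normalized area. Divergences are taken on $M$. In the coordinates $z=q-ip$, the map $J(q,p)=(p,-q)$ is multiplication by $i$. Set

$$\mathcal V=\{P_HJ\nabla h|_M:\ h\text{ smooth near }M\}.$$

A *density* is a smooth positive probability density relative to $\mu$. A *path* is a family of densities $\rho_t$, smooth on $[0,1]\times M$, with laws $P_t=\rho_t\mu$. A *teacher* is a tangent field, smooth on $[0,1]\times M$, with $\partial_t\rho_t+\operatorname{div}(\rho_tu_t)=0$. Its flow carries $P_0$ to $P_t$. The FM loss is $\mathcal L_t(v)=\int\rho_t\|v-u_t\|^2d\mu$. Write $\Pi_t$ for the orthogonal projection onto the closure of $\mathcal V$ in $L^2(P_t)$.

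A path *collapses* if it has a teacher with $\Pi_tu_t=0$ for all $t$. Equivalently,

$$\mathcal L_t(v)=\mathcal L_t(0)+\int\rho_t\|v\|^2d\mu\qquad(v\in\mathcal V,\ 0\le t\le1).\tag{2}$$

Zero is then the only minimizer, and the learned law remains $P_0$.

The shell is *pseudoconvex* if the Levi form of $\Omega$ is nonnegative everywhere, as it is when $\Omega$ is convex. A point is *strictly pseudoconcave* if the Levi form is negative definite there. Let $A^\infty(\Omega)$ denote the holomorphic functions that are smooth on $\overline\Omega$. The *holomorphic moments* of $\rho$ are the numbers $\langle F,\rho\rangle=\int F\rho\,d\mu$ with $F\in A^\infty(\Omega)$. Allowing $F$ to be any CR distribution on $M$, as defined after (4), gives the larger family of *CR moments*.

**Theorem 1 (Collapse without symmetry).** *Let $M$ be any shell.*

*(a) For every density $\rho_0$ and every $\delta>0$, there is a density $\rho_1$ such that the path $(1-t)\rho_0+t\rho_1$ collapses and*
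$$\mathrm{TV}(P_0,P_1)>1-\delta.$$

*(b) If $M$ is pseudoconvex, a path collapses if and only if its holomorphic moments are constant in time. If $\Omega$ is convex, it suffices to check $\int z^\alpha\rho_t\,d\mu$ for all multi-indices $\alpha$.*

*(c) Every collapsing path has constant CR moments. For every path with constant CR moments and every $\varepsilon>0$, some teacher satisfies $\sup_t\|\Pi_tu_t\|_{L^2(P_t)}\le\varepsilon$.*

*(d) If $M$ has a strictly pseudoconcave point, then from every source there is a path with constant CR moments that does not collapse. Hence, for $n=2$, the equivalence in (b) holds if and only if $M$ is pseudoconvex.*

To see the mechanism, put $\xi=J\nu$ and call a tangent field *horizontal* if it is orthogonal to $\xi$. The space $\Gamma$ of smooth horizontal fields is preserved by $J$. A teacher is orthogonal to $\mathcal V$ exactly when its flux $m=\rho u$ lies in

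$$\mathcal N=\{m\in\Gamma:\operatorname{div}(Jm)=0\}.\tag{3}$$

Define $Bm=\operatorname{div}m+i\operatorname{div}(Jm)$. Collapse then amounts to solving

$$Bm_t=-\partial_t\rho_t,\qquad m_t\in\Gamma,\tag{4}$$

smoothly in time. The complex fields $m+iJm$ are the tangential CR operators. Accordingly, a distribution $F$ is *CR* if $\langle F,Bm\rangle=0$ for all $m\in\Gamma$.

Parts (b)–(d) are proved in Appendix A, and part (a) in Appendix B. Part (b) covers, for example, the fixed-end FPUT chain in the experiments of Anonymous (2026). Its energy is convex and lacks the phase symmetry that their theorem requires.

### 2.2 THE EXACT RANGE OF POPULATION OPTIMA

The same argument describes every smooth velocity that regression can select.

**Corollary 2 (Attainable optima).** *Fix a path on a pseudoconvex shell. A smooth family $v_t\in\mathcal V$ is the population optimum for some teacher if and only if*

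$$\frac d{dt}\int F\rho_t\,d\mu=\int dF(v_t)\,\rho_t\,d\mu\qquad(F\in A^\infty(\Omega),\ 0\le t\le1).$$

These constraints leave most density changes undetected. On $S^3$, the real spherical harmonics $a$ of degree $k\ge1$ form a space of dimension $(k+1)^2$. For small $\epsilon\neq0$, the path $1+t\epsilon a$ collapses exactly when $a$ is orthogonal to the real and imaginary parts of the $k+1$ holomorphic monomials of degree $k$. This leaves $k^2-1$ dimensions. Phase invariance accounts for $k+1$ of them when $k$ is even, and for none when $k$ is odd.

### 2.3 THE LARGEST WASSERSTEIN ERROR

A large TV error could come from rearranging mass over short distances. Collapse also occurs at the scale of the whole shell. Let $W_1$ use the Euclidean distance.

**Proposition 3 (Worst endpoint error).** *Let $r$ and $R$ be the inradius and circumradius of $\Omega$. Taking the supremum over collapsing paths,*

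$$\sqrt2\,r\le\sup W_1(P_0,P_1)\le\sqrt2\,R.$$

*On the unit sphere the supremum is $\sqrt2$ for every $n\ge2$.*

The lower bound uses endpoints concentrated near two orthogonal complex lines. The proof is in Appendix B.

## 3 WHICH PATHS CAN THE BACKBONE GENERATE?

Call a path *realizable* if it has a teacher in $\mathcal V$. In the main theorem of Anonymous (2026), the teacher is a gradient and the path is not realizable. We now examine how far these two additional properties extend.

### 3.1 A CRITERION FOR GRADIENT TEACHERS

Let $\varphi=P_HJ|_{TM}$. Since $\varphi$ is skew, the operator

$$Y_\rho f=\operatorname{div}(\rho\,\varphi\nabla_Mf)$$

has no second-order part and is a vector field. It is an analogue of the modular field of a Poisson structure (Weinstein, 1997).

**Proposition 4 (Response range).** *For every shell and density,*

$$\{\operatorname{div}(\rho v):v\in\mathcal V\}=\{Y_\rho f+\xi c:\ f,c\in C^\infty(M)\}.\tag{5}$$

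*A smooth gradient $\nabla_Mg$ is orthogonal to $\mathcal V$ in $L^2(\rho\mu)$ if and only if $\xi g=Y_\rho g=0$. For nonconstant such $g$, the function $\operatorname{div}(\rho\nabla_Mg)$ lies outside (5).*

Here $\xi c$ denotes the derivative of $c$ along $\xi$. Under phase symmetry, every invariant $g$ satisfies both equations. This recovers Theorem 1 of Anonymous (2026); see Appendix C.1.

### 3.2 GENERIC PATHS AND EXACT ENDPOINT TRANSPORT

**Theorem 5 (Realizability).** *Let $M$ be any shell.*

*(a) For every path $\rho_t$, there are arbitrarily $C^\infty$-small, time-independent functions $e$ such that $\rho_t+e$ is a realizable path. For an open dense set of densities, no nonzero smooth gradient is orthogonal to $\mathcal V$.*

*(b) Any two densities are joined by a realizable path.*

*(c) If $M$ has positive principal curvatures, there is a source from which, for every $\delta>0$, some path collapses, is not realizable, and has $\mathrm{TV}(P_0,P_1)>1-\delta$.*

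By (a), Theorem 1(a) would be false if the teacher had to be a gradient. Also, adding $e$ changes neither equation (4) nor $\rho_1-\rho_0$. Every shell therefore carries realizable paths that collapse with TV error arbitrarily close to one.

Part (b) answers the endpoint controllability question set aside in Appendix A.5 of Anonymous (2026). Part (c) shows that collapsing paths outside the backbone's capacity also exist without symmetry. The proofs are in Appendix C.

## 4 DISCUSSION AND CONCLUSION

Regression collapse occurs on every shell and from every source, although the backbone can reach every target. On pseudoconvex shells, holomorphic moments decide exactly which paths can collapse. The range of validity of this criterion is settled for $n=2$. For $n\ge3$, we have not determined exact collapse on shells that are not pseudoconvex and have no strictly pseudoconcave point. Theorem 1(a) and (c) still apply there.

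## REPRODUCIBILITY STATEMENT

All results are analytic. Appendix A.1 states the specialized results taken from the literature, and the remaining appendices give the proofs.

## REFERENCES

A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26:2503–2509, 2009.

A. Álvarez-López, J. Cheng, L. Zhang, and Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.

Anonymous. Why projected Hamiltonian flow matching can learn zero. Submission to ICLR 2027, 2026.

S. Arguillère and E. Trélat. Sub-Riemannian structures on groups of diffeomorphisms. *J. Inst. Math. Jussieu*, 16, 2017. arXiv:1409.8378.

R. T. Q. Chen and Y. Lipman. Flow matching on general geometries. In *ICLR*, 2024.

L. Hörmander. Differential equations without solutions. *Math. Ann.*, 140:169–173, 1960.

B. Jöricke. Some remarks concerning holomorphically convex hulls and envelopes of holomorphy. *Math. Z.*, 218:143–157, 1995.

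B. Khesin and P. Lee. A nonholonomic Moser theorem and optimal transport. *J. Symplectic Geom.*, 7(4):381–414, 2009.

C. Laurent-Thiébaut and M.-C. Shaw. On the Hausdorff property of some Dolbeault cohomology groups. *Math. Z.*, 274, 2013. arXiv:1208.6417.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 22:230–237, 1972.

J. C. Polking and R. O. Wells. Boundary values of Dolbeault cohomology classes and a generalized Bochner–Hartogs theorem. *Abh. Math. Sem. Univ. Hamburg*, 47:3–24, 1978.

P. H. Rabinowitz. Periodic solutions of Hamiltonian systems. *Comm. Pure Appl. Math.*, 31:157–184, 1978.

R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

J.-P. Rosay. Équation de Lewy: résolubilité globale de l'équation $\bar\partial_bu=f$ sur la frontière de domaines faiblement pseudo-convexes de $\mathbb C^2$ (ou $\mathbb C^n$). *Duke Math. J.*, 49:121–128, 1982.

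M.-C. Shaw. A simplification of Rosay's theorem on global solvability of tangential Cauchy–Riemann equations. *Illinois J. Math.*, 30(3), 1986.

E. J. Straube. Harmonic and analytic functions admitting a distribution boundary value. *Ann. Scuola Norm. Sup. Pisa* (4), 11:559–591, 1984.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180:171–188, 1973.

A. Weinstein. Periodic orbits for convex Hamiltonian systems. *Ann. of Math.*, 108:507–518, 1978.

A. Weinstein. The modular automorphism group of a Poisson manifold. *J. Geom. Phys.*, 23:379–394, 1997.

## APPENDIX GUIDE

Appendix A proves the moment criterion and its sharpness. Appendix B constructs large endpoint errors. Appendix C treats gradient teachers and realizability.

Spaces of smooth objects carry their Fréchet topologies. We write $\mathcal S=\operatorname{div}\mathcal N$, which is the space of real functions in the range of $B$. We write $\mathcal Z$ for the closed space of real smooth functions annihilated by all CR distributions. Thus $\mathcal S\subset\mathcal Z$.

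## A THE MOMENT CRITERION

### A.1 Results from the literature

**(R1) Orbits** (Sussmann, 1973). Let $G$ be the group generated by the flows of a family of smooth fields on $M$. Its orbits are immersed submanifolds. The tangent space of the orbit at $x$ is spanned by the vectors $(\Phi_*X)(x)$, with $\Phi\in G$ and $X$ in the family.

**(R2) Global solvability** (Rosay, 1982; Shaw, 1986, Theorem 1). Let $M$ be pseudoconvex. If a smooth $(n,n-1)$-form $\alpha$ on $M$ satisfies $\int_MF\alpha=0$ for all $F\in A^\infty(\Omega)$, then $\alpha=\bar\partial_b\beta$ for a smooth $(n,n-2)$-form $\beta$.

**(R3) Hartogs–Bochner extension** (Polking and Wells, 1978; Straube, 1984). Every CR distribution $F$ on the connected boundary $M$ is the distributional boundary value of a holomorphic function on $\Omega$, namely its Poisson integral $\widetilde F$. We also use two standard properties of the Poisson integral. It preserves positivity, and it tends to zero at boundary points near which the data vanish.

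**(R4) Pseudoconcave points** (Levi; see Range, 1986, Chapter II). Let $x_0$ be strictly pseudoconcave. All holomorphic functions on $\Omega$ extend to one fixed neighbourhood of $x_0$. Moreover, the Levi polynomial of the exterior gives a holomorphic polynomial $Q$ with $Q(x_0)=0$ and $\operatorname{Re}Q(x)\le-c\|x-x_0\|^2$ for $x\in M$ near $x_0$, where $c>0$.

**(R5) Periodic orbits** (Weinstein, 1978; Rabinowitz, 1978). If $M$ has positive principal curvatures, $\xi$ has a closed orbit.

### A.2 Fluxes orthogonal to the backbone

On $M$, we have $\nabla h=\nabla_Mf+b\nu$, where $f=h|_M$ and $b=\partial_\nu h$. These two functions can be prescribed independently in a tubular neighbourhood, smoothly in any parameter. Hence

$$\mathcal V=\{\varphi\nabla_Mf+b\xi:\ f,b\in C^\infty(M)\}.\tag{6}$$

The map $\varphi$ kills $\xi$ and equals $J$ on horizontal vectors. For a smooth tangent field $m$, skewness and integration by parts give

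$$\int m\cdot(\varphi\nabla_Mf+b\xi)\,d\mu=\int\big(f\operatorname{div}(\varphi m)+b\,m\cdot\xi\big)\,d\mu.$$

This vanishes for all $f,b$ exactly when $m\in\mathcal N$, which justifies (3) and (4).

**Lemma 6.** *Every smooth real function of mean zero is the divergence of a horizontal field.*

*Proof.* Apply (R1) to the family $\Gamma$. We first recall why there is only one orbit (Jöricke, 1995). The tangent spaces of an orbit contain the horizontal spaces. An orbit that is not open therefore has exactly these $J$-invariant tangent spaces, and is a complex submanifold of dimension $n-1\ge1$. The union of such orbits is compact. If it were nonempty, $\|z\|^2$ would attain a maximum on one of them, contradicting strict plurisubharmonicity. All orbits are thus open, and $M$ is connected.

Let $\mathcal R=\operatorname{div}\Gamma$, and let $\Phi_\#s$ denote the density of the pushforward of $s\mu$. For the flow $\Phi_t$ of $X\in\Gamma$ and any smooth $s$,

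$$(\Phi_T)_\#s-s=-\operatorname{div}\Big(\Big[\int_0^T(\Phi_t)_\#s\,dt\Big]X\Big)\in\mathcal R.$$

So $\mathcal R$ is invariant under $G$. For $\Phi\in G$ it consequently contains

$$\Phi_\#\operatorname{div}(fX)=\operatorname{div}\big((\Phi_\#f)\,\Phi_*X\big),$$

where $\Phi_\#f$ is an arbitrary smooth function. By (R1) and a partition of unity, every smooth tangent field is a finite combination of fields $\Phi_*X$ with smooth coefficients. Thus $\mathcal R$ contains all divergences. Solving the Poisson equation shows that these are all the mean-zero functions. ∎

**Lemma 7.** *A real distribution annihilates $\mathcal S$ if and only if it is the real part of a CR distribution. Consequently $\overline{\mathcal S}=\mathcal Z$.*

*Proof.* Real parts of CR distributions annihilate $\mathcal S$ because $\mathcal S\subset\mathcal Z$. Conversely, let $\psi$ annihilate $\mathcal S$. By Lemma 6, $m\mapsto\operatorname{div}(Jm)$ maps $\Gamma$ onto the mean-zero functions. The functional $m\mapsto\langle\psi,\operatorname{div}m\rangle$ vanishes on its kernel $\mathcal N$. The open mapping theorem gives a real distribution $\chi$ with

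$$\langle\psi,\operatorname{div}m\rangle=\langle\chi,\operatorname{div}(Jm)\rangle\qquad(m\in\Gamma).$$

For $F=\psi+i\chi$, this says $\operatorname{Re}\langle F,Bm\rangle=0$. Since $B(Jm)=-iBm$, the imaginary part also vanishes, so $F$ is CR. The last assertion follows from Hahn–Banach. ∎

### A.3 Proof of Theorem 1(b), (c) and Corollary 2

**Part (c).** Pairing (4) with a CR distribution shows that collapsing paths have constant CR moments.

Conversely, suppose $\partial_t\rho_t\in\mathcal Z$ for all $t$, and fix $\eta>0$. Apply Lemma 7 at finitely many times and use a partition of unity on $[0,1]$. This gives a smooth family $m_t\in\mathcal N$ such that $e_t=\partial_t\rho_t+\operatorname{div}m_t$ has $\|e_t\|_\infty\le\eta$ for all $t$. Let $g_t$ be the mean-zero solution of $-\Delta_Mg_t=e_t$. Then

$$u_t=(m_t+\nabla_Mg_t)/\rho_t$$

is a teacher, and $\Pi_tu_t=\Pi_t(\nabla_Mg_t/\rho_t)$. By the Poincaré inequality, this has norm at most $C\eta$, where $C$ depends only on $M$ and $\min\rho$.

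**Solving at one time.** Let $M$ be pseudoconvex, and let the real smooth function $s$ annihilate $A^\infty(\Omega)$. Regard $\mu$ as a volume form, so that $s\mu$ is an $(n,n-1)$-form on $M$. By (R2), $s\mu=d\beta$, where $\beta$ is the pullback to $M$ of a form containing the factor $dz_1\wedge\dots\wedge dz_n$. On such forms $\bar\partial_b=d$.

Write $\beta=\iota_Z\mu$ with $Z=m+im'$, where $m,m'$ are real tangent fields. From $dz_j\wedge\beta=0$ we obtain $dz_j(Z)=0$ for every $j$. This says $m+Jm'=0$, so $m'=Jm$ and $m$ is horizontal. Hence $s=\operatorname{div}Z=Bm$, and $s\in\mathcal S$. Therefore

$$\mathcal S=\mathcal Z=\{s\text{ real and smooth}:\langle F,s\rangle=0\text{ for all }F\in A^\infty(\Omega)\}.\tag{7}$$

**Smoothness in time.** Let $s_t\in\mathcal S$ be a smooth family. Expand it in Chebyshev polynomials as $s_t=\sum_ks^{(k)}T_k(2t-1)$. The $s^{(k)}$ are the cosine coefficients of the smooth periodic map $\theta\mapsto s_{(1+\cos\theta)/2}$. They lie in the closed space $\mathcal S$, and $k^js^{(k)}\to0$ in $C^\infty$ for each $j$.

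The map $\operatorname{div}:\mathcal N\to\mathcal S$ is a continuous surjection of Fréchet spaces, so it is open. There are thus $K_1<K_2<\cdots$ such that, for $k\ge K_j$, the function $s^{(k)}$ has a preimage of $C^j$ norm at most $k^{-j}$. Choose such a preimage $m^{(k)}$ for $K_j\le k<K_{j+1}$, and any preimage for $k<K_1$. Each fixed derivative of $T_k$ on $[-1,1]$ grows polynomially in $k$. Hence $m_t=\sum_km^{(k)}T_k(2t-1)$ is jointly smooth, lies in $\mathcal N$, and has divergence $s_t$.

**Part (b).** If the holomorphic moments are constant, apply this construction to $s_t=-\partial_t\rho_t$ to solve (4). Necessity follows from (c).

Now let $\Omega$ be convex. Dilation about an interior point approximates each $F\in A^\infty(\Omega)$ uniformly by functions holomorphic near $\overline\Omega$. These are uniform limits of polynomials by the Oka–Weil theorem. So monomials suffice.

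**Corollary 2.** The field $v_t$ is optimal for $u_t$ exactly when $\rho_t(u_t-v_t)\in\mathcal N$. By the construction above, such a teacher exists exactly when $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)\in\mathcal S$ for all $t$. Use (7) and integrate by parts. ∎

### A.4 Proof of Theorem 1(d)

It suffices to find $s\in\mathcal Z\setminus\mathcal S$. For small $\epsilon>0$, the path $\rho_0+t\epsilon s$ then has constant CR moments, and (4) has no solution. Suppose instead that $\mathcal Z=\mathcal S$.

Let $\mathcal A$ be the closed space of complex smooth functions annihilated by all CR distributions. Each $s\in\mathcal A$ has mean zero, so Lemma 6 gives $m\in\Gamma$ with $\operatorname{div}(Jm)=\operatorname{Im}s$. Then $s-Bm\in\mathcal Z=\mathcal S$. Thus $B:\Gamma\to\mathcal A$ is onto. By the open mapping theorem, there are $k,C$ such that every $s\in\mathcal A$ can be written as

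$$s=Bm,\qquad\|m\|_\infty\le C\|s\|_{C^k}.\tag{8}$$

Take $x_0$ and $Q$ from (R4). Let $0\le\chi\le1$ be a cutoff equal to one near $x_0$ and supported where the bound on $\operatorname{Re}Q$ holds. Put $F_\tau=\chi e^{\tau Q}$ for $\tau\ge1$. Then $|F_\tau|\le1$, its Lipschitz constant is $O(\tau)$, and it converges pointwise to the indicator of $\{x_0\}$.

The operator $m+iJm$ kills $e^{\tau Q}$, and $d\chi$ vanishes near $x_0$. So (8) and integration by parts give constants $C',c'>0$ with

$$|\langle F_\tau,s\rangle|\le C'e^{-c'\tau}\|s\|_{C^k}\qquad(s\in\mathcal A).$$

By Hahn–Banach, some $E_\tau\in(C^k)'$ of norm at most $C'e^{-c'\tau}$ agrees with $F_\tau$ on $\mathcal A$. The distributions $G_\tau=F_\tau-E_\tau$ are CR and bounded in $(C^k)'$.

By (R3) and (R4), all CR distributions are smooth near a fixed closed coordinate ball $\overline D\subset M$ centred at $x_0$. The CR elements of $(C^k)'$ form a Banach space, and restriction from this space to $C^1(\overline D)$ has closed graph. The $G_\tau$ are therefore uniformly Lipschitz on $D$.

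Fix $x\in D$. Test $F_\tau-G_\tau=E_\tau$ against a nonnegative bump of mass one and radius $\tau^{-2}$ at $x$, whose $C^k$ norm grows polynomially in $\tau$. The two Lipschitz bounds and the exponential bound on $E_\tau$ give $F_\tau(x)-G_\tau(x)\to0$. Uniformly Lipschitz functions thus converge pointwise to the indicator of a point, which is impossible.

When $n=2$, the Levi form is a scalar. A shell that is not pseudoconvex then has a strictly pseudoconcave point, which proves the last assertion. ∎

### A.5 Verification of the example

Let $m=\rho_tu_t$ be the polynomial field in (1). Since $\sum_jm_j\bar z_j=0$, both $m$ and $Jm$ are tangent to every sphere about the origin. Their surface divergences therefore equal their ambient divergences. These are $2\operatorname{Re}w$ and $-2\operatorname{Im}w$, where

$$w=\sum_j\frac{\partial m_j}{\partial z_j}=-\tfrac14(z_1^2\bar z_2+\bar z_1^2z_2).$$

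Hence $Bm=-\operatorname{Re}(z_1^2\bar z_2)$, which is (4). Under $\mu$, the variable $y=|z_1|^2$ and the two phases are independent and uniform. The TV error is $\frac12\cdot\frac2\pi\int_0^1y\sqrt{1-y}\,dy=\frac4{15\pi}$.

## B LARGE ENDPOINT ERRORS

For a nonempty open $U\subset M$, let $\mathcal K_U$ be the convex set of nonnegative $f\in C_c^\infty(U)$ with $\int f\,d\mu=1$. A real distribution satisfies $\psi\ge c$ on $U$ exactly when $\langle\psi,f\rangle\ge c$ for all $f\in\mathcal K_U$.

### B.1 A minimum principle on complex lines

**Lemma 8.** *Let a real distribution $\psi$ annihilate $\mathcal S$ and satisfy $\psi\ge c$ on $U$. If $L$ is an affine complex line with $L\cap M\subset U$, then $\widetilde\psi\ge c$ on $L\cap\Omega$.*

*Proof.* Subtracting a constant, take $c=0$. By Lemma 7 and (R3), $\widetilde\psi$ is the real part of a holomorphic function. It is thus harmonic on the bounded planar open set $L\cap\Omega$, whose boundary lies in $L\cap M$.

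Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $L\cap M$. The Poisson integral of $\chi\psi$ is nonnegative. That of $(1-\chi)\psi$ tends to zero at $L\cap M$. So $\liminf\widetilde\psi\ge0$ at the boundary of $L\cap\Omega$, and the minimum principle applies. ∎

### B.2 Proof of Theorem 1(a)

Fix $0<\eta<\min(1,\delta)/3$. Choose a complex line $L_j$ through each point of a countable dense subset of $\Omega$. Each $L_j\cap M$ is $\mu$-null, because $L_j$ has real dimension $2<2n-1$. Some open $U\subset M$ therefore contains all these sets and has $P_0(U)<\eta$.

We claim that $\rho_0$ lies in the $C^\infty$ closure of $\mathcal K_U+\mathcal S$. Otherwise Hahn–Banach gives a real distribution $\psi$ and a number $c$ with

$$\langle\psi,\rho_0\rangle<c\le\langle\psi,f+s\rangle\qquad(f\in\mathcal K_U,\ s\in\mathcal S).$$

Since $\mathcal S$ is linear, $\psi$ annihilates it, and $\psi\ge c$ on $U$. Lemma 8 gives $\widetilde\psi\ge c$ on a dense subset of $\Omega$, hence on all of $\Omega$. Its boundary value then satisfies $\psi\ge c$ on $M$, contradicting $\langle\psi,\rho_0\rangle<c$.

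We can thus write $\rho_0=f+s+e$ with $f\in\mathcal K_U$, $s\in\mathcal S$, and $\|e\|_\infty<\eta\min\rho_0$. Define

$$\rho_1=\rho_0-(1-\eta)s=\eta\rho_0+(1-\eta)(f+e).$$

This function is smooth and positive, and has mass one. Since $\rho_1-\rho_0\in\mathcal S$, a time-independent flux solves (4) for the linear path. Outside $U$ we have $\rho_1\le2\eta\rho_0$. Hence

$$\mathrm{TV}(P_0,P_1)\ge P_1(U)-P_0(U)\ge1-3\eta>1-\delta.\qquad∎$$

### B.3 Proof of Proposition 3

The coordinates $z_j$ are holomorphic, so the endpoints of a collapsing path have equal means. For independent $X_0\sim P_0$ and $X_1\sim P_1$, the quantity $\mathbb E\|X_0-X_1\|^2$ is the sum of their total variances. Each is at most $R^2$, which proves the upper bound.

For the lower bound, let $o$ be the centre of a ball of radius $r$ in $\Omega$. Take orthogonal complex lines $L_0,L_1$ through $o$. Their intersections with $M$ are at least $\sqrt2\,r$ apart. For small $\eta>0$, let $U_0,U_1$ be the $\eta$-neighbourhoods of these intersections in $M$.

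Zero lies in the closure of $\mathcal K_{U_1}-\mathcal K_{U_0}+\mathcal S$. Otherwise separation gives $\psi$ annihilating $\mathcal S$, with $\psi\le c$ on $U_0$ and $\psi\ge c+1$ on $U_1$. Lemma 8 would then give $c+1\le\widetilde\psi(o)\le c$.

So $f_1-f_0=s+e$ for some $f_j\in\mathcal K_{U_j}$, $s\in\mathcal S$, and $\|e\|_\infty<\eta$. Put

$$\rho_0=\eta+(1-\eta)f_0,\qquad\rho_1=\rho_0+(1-\eta)s=\eta+(1-\eta)(f_1-e).$$

These are densities, and the linear path between them collapses. We have $P_0(U_0)\ge1-\eta$ and $P_1(U_1)\ge1-2\eta$. Every coupling therefore costs at least $(1-3\eta)(\sqrt2\,r-2\eta)$. Let $\eta\to0$. ∎

## C GRADIENT TEACHERS AND REALIZABLE PATHS

### C.1 Proof of Proposition 4 and the phase-symmetric case

Let $A=d\nu$ be the shape operator. It is symmetric, and $\nabla_X\xi=\varphi AX$. Hence $\operatorname{div}\xi=\operatorname{tr}(\varphi A)=0$. The field $Y_\rho$ is also divergence-free, since $\int Y_\rho f\,d\mu=0$ for all $f$. It is defined for every smooth function $\rho$, and is linear in $\rho$:

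$$Y_\rho=\rho Y_1-\varphi\nabla_M\rho.\tag{9}$$

Formula (5) follows from (6) and

$$\operatorname{div}\big(\rho(\varphi\nabla_Mf+b\xi)\big)=Y_\rho f+\xi(\rho b).\tag{10}$$

The condition $\rho\nabla_Mg\in\mathcal N$ reads $\xi g=Y_\rho g=0$. Suppose it holds, and that $\operatorname{div}(\rho\nabla_Mg)=\operatorname{div}(\rho v)$ for some $v\in\mathcal V$. Testing against $g$ gives $\int\rho\|\nabla_Mg\|^2d\mu=\int\rho\,v\cdot\nabla_Mg\,d\mu=0$, so $g$ is constant. ∎

Now suppose $M$ and $\rho_t$ are invariant under independent rotations of the oscillator planes. The mean-zero solution of $-\operatorname{div}(\rho_t\nabla_Mg_t)=\partial_t\rho_t$ is invariant by uniqueness. Let $x^{(j)}$ be the component of $x$ in the $j$th plane. On the dense set where all these components are nonzero, $\nabla_Mg_t=\sum_jc_jx^{(j)}$ with invariant coefficients $c_j$.

The rotation generators $Jx^{(j)}$ are tangent and divergence-free, and they annihilate $\rho_tc_j$. So $J(\rho_t\nabla_Mg_t)$ is tangent and divergence-free on that set, and everywhere by continuity. Thus $\rho_t\nabla_Mg_t\in\mathcal N$. This gives the zero optimum in Theorem 1 of Anonymous (2026), and Proposition 4 gives its response separation.

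### C.2 Proof of Theorem 5(a) and (b)

Put $N=4n-2$, $Y_\rho^{(0)}=Y_\rho$, and $Y_\rho^{(k+1)}=[\xi,Y_\rho^{(k)}]$. All these fields are divergence-free. Call $\rho$ *spanning* if $\xi,Y_\rho^{(0)},\dots,Y_\rho^{(N-1)}$ span every tangent space. This is an open condition.

**Paths of spanning densities are realizable.** Choose a smooth family $w_t$ with $\operatorname{div}w_t=-\partial_t\rho_t$. Minimum-norm coefficients give a jointly smooth decomposition $w_t=c\,\xi+\sum_kf_kY_{\rho_t}^{(k)}$. Hence $\operatorname{div}w_t=\xi c+\sum_kY_{\rho_t}^{(k)}f_k$. Repeated use of

$$Y^{(k+1)}f=\xi(Y^{(k)}f)-Y^{(k)}(\xi f)$$

rewrites this as $Y_{\rho_t}\hat f_t+\xi\hat c_t$, with $\hat f,\hat c$ jointly smooth. By (10), $v_t=\varphi\nabla_M\hat f_t+(\hat c_t/\rho_t)\xi$ is a teacher in $\mathcal V$.

**Small perturbations are spanning.** Let $\mathcal E$ be the finite-dimensional space of functions $\xi c$, where $c$ is the restriction of a real polynomial of degree at most $N+1$. Its members have mean zero. Such polynomials realize all $(N+1)$-jets at each point of $M$. Integration along $\xi$ then shows that $\mathcal E$ realizes all $N$-jets at each point.

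Use local coordinates $(y_0,y')\in\mathbb R\times\mathbb R^{2n-2}$ in which $\xi=\partial_0$. Let $\Theta_e(x)$ be the $(2n-2)\times N$ matrix of $y'$-components of the vectors $Y_e^{(k)}(x)$, $0\le k<N$. It depends linearly on the $N$-jet of $e$ at $x$.

We claim that $e\mapsto\Theta_e(x)$ is onto. Translate $x$ to the origin and consider the jet of $e=\lambda(y_0)\cdot y'$. On the axis $y'=0$ we have $e=\xi e=0$. The gradient $\nabla_Me$ is therefore horizontal there, and it depends bijectively on $\lambda(y_0)$. By (9), the $y'$-component of $Y_e$ on the axis is $C(y_0)\lambda(y_0)$ for a smooth invertible matrix $C$. The columns of $\Theta_e(0)$ are the derivatives of this product of orders $0,\dots,N-1$. They can be prescribed freely by choosing $\lambda$, which proves the claim.

In each chart, $(e,t,x)\mapsto\Theta_{\rho_t+e}(x)$ is thus a submersion, already in the variable $e\in\mathcal E$. The matrices of rank below $2n-2$ form finitely many submanifolds of codimension at least $N-2n+3=2n+1$. Since $(t,x)$ ranges over $2n$ dimensions, their preimages have dimension at most $\dim\mathcal E-1$. These preimages project to null sets in $\mathcal E$.

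Finitely many charts cover $M$. So for almost every $e\in\mathcal E$, the function $\rho_t+e$ is spanning for all $t$. For small $e$ it is also a density. This proves the first assertion of (a).

Applied to constant paths, the argument shows that spanning densities are dense. At such a density, $\xi g=Y_\rho g=0$ implies that all the brackets annihilate $g$, so $g$ is constant. Proposition 4 completes (a).

**Endpoints.** Given $\rho_0,\rho_1$, choose a small $e=\xi c$ as above for the linear path. The segment from $\rho_0+e$ to $\rho_1+e$ is realizable. For $j=0,1$, the segment $\rho_j+te$ has the teacher $-\frac{c}{\rho_j+te}\,\xi\in\mathcal V$. Traverse

$$\rho_0\to\rho_0+e\to\rho_1+e\to\rho_1,$$

using time changes that are constant near the junctions. These multiply the velocities by functions of time, so the resulting smooth teacher stays in $\mathcal V$. This proves (b). ∎

### C.3 Proof of Theorem 5(c)

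Let $\gamma$ be a closed orbit of $\xi$, given by (R5). For an orthonormal tangent frame $(e_j)$, the definition of $Y_1$ gives $Y_1\cdot X=\sum_j((\nabla_{e_j}\varphi)X)\cdot e_j$. Differentiating $\varphi\xi=0$ gives $(\nabla_X\varphi)\xi=-\varphi^2AX$. Since $-\varphi^2$ is the horizontal projection and $A$ is positive definite,

$$Y_1=\kappa\xi+w,\qquad\kappa=\operatorname{tr}(-\varphi^2A)>0,\qquad w\in\Gamma.$$

The horizontal spaces are the normal spaces of $\gamma$ in $M$. We can therefore choose $\ell\in C^\infty(M)$ that equals $-\log\kappa$ on $\gamma$ and whose gradient has horizontal part $-Jw$ there. By (9), $Y_{\exp\ell}=\xi$ along $\gamma$. Let $\rho_0$ be the normalization of $\exp\ell$. Then $Y_{\rho_0}$ is a constant multiple of the unit tangent of $\gamma$, so (5) gives

$$\int_\gamma\operatorname{div}(\rho_0v)=0\qquad(v\in\mathcal V),\tag{11}$$

where the integral is taken with respect to arc length.

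Let $\psi$ be the arc-length measure on $\gamma$. We claim that it does not annihilate $\mathcal S$. If it did, Lemma 8, applied to $\pm\psi$ with $U=M\setminus\gamma$, would give $\widetilde\psi=0$ on $L\cap\Omega$ for every complex line $L$ missing $\gamma$. Almost every line parallel to the $z_1$-axis misses $\gamma$, because a smooth curve projects to a null set in $\mathbb C^{n-1}$. This forces $\widetilde\psi=0$ and hence $\psi=0$, a contradiction.

Theorem 1(a) supplies $s\in\mathcal S$ such that $\rho_0+ts$ is a path with endpoint TV distance above $1-\delta$. By the claim, an arbitrarily small change of $s$ within $\mathcal S$ ensures $\int_\gamma s\ne0$. Positivity and the TV bound persist, and the path still collapses. By (11), no backbone field satisfies its continuity equation at $t=0$. ∎
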